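# Contextual Continuum-armed Bandits without Global Concavity: Minimax Regret for Every Context Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonparametric contextual bandits, the usual way to avoid regret exponential in the arm dimension $d_y$ is to assume that the payoff is concave in the arm. We show that the contexts can do the work of concavity. Suppose the payoff is smooth, has no traps close to its maximal value, and a default arm is nearly optimal for some unknown contexts. Any other context, taken alone, may need $\exp(\Omega(\sqrt{d_y}))$ rounds. Yet good arms can be relayed from context to context at polynomial cost. We characterize the minimax regret for every context sequence in every metric space. It has two terms: the cost of the best binning in hindsight, and the number of rounds missed by a bootstrap percolation on the contexts. One polynomial-time algorithm attains both without knowing the sequence. When the payoff range is comparable to the depth of the trap-free region, the bounds match up to logarithmic factors in the regret and in the scale of the percolation. For i.i.d. contexts, the second term is a first-passage time through the context distribution.

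## 1 Introduction

In a contextual bandit, a decision maker observes a context, chooses an arm and receives a noisy payoff. In personalized pricing, the context describes a customer and the arm is a vector of prices. Both are continuous, and the arm may have many coordinates.

Li, Chen and Hong (2019) remove the curse of the arm dimension by assuming global strong concavity. They bin the contexts and run stochastic approximation in each bin. They also propose an adaptive version, which should benefit from following the context distribution and from passing arms between bins. Their regret bounds reflect neither benefit.

In this paper, we determine how large the two benefits are. The second is large enough to replace global concavity. A local method can solve one context if it starts from the solution of a similar one, and that solution can be passed on in turn. The decision maker does not choose the contexts, however. The question is how fast good arms can spread, and whether any other method does better.

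**Prior Work.** For Lipschitz payoffs, the optimal regret is $\tilde\Theta(T^{(d_x+d_y+1)/(d_x+d_y+2)})$, where $d_x$ is the context dimension. Contextual zooming improves this on benign instances (Slivkins, 2014), and Potfer and Perchet (2026) refine the instance-dependent analysis without contexts. These bounds measure the size of near-optimal regions and are exponential in $d_y$ even for a quadratic peak. Chen and Gallego (2021) exploit local concavity for a scalar price. Eldowa and Gaillard (2026) treat non-convex contextual problems with two evaluations per round.

Under global concavity, Akhavan et al. (2024) convert static regret bounds into contextual ones and prove that the rate $T^{(d_x+\alpha)/(d_x+2\alpha)}$ is optimal for $\alpha$-Hölder payoffs on the cube. Without contexts, Shamir (2013) proves a lower bound of order $d_y\sqrt T$. These are worst-case results and do not determine the regret of a given context sequence.

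Warm starts along a path of problems are the classical continuation method (Allgower and Georg, 1990). Li, Zhai, Ma and Levine (2023) prove that a supplied curriculum of nearby tasks makes policy gradient efficient. In our problem no path is supplied, and we also prove a converse. That proof uses the hidden-chain idea of Nemirovski (1994) and Arjevani et al. (2023). The cost of one link is related to the burn-in of ridge bandits (Rajaraman et al., 2024).

**Main results and contributions.**

1. For every smooth payoff, we bound the regret by a binning cost $\mathcal E$ and a percolation count $U$ (Theorem 1). Concavity is not assumed, and no constant depends on the context space.
2. The binning cost is necessary for every sequence, even under global concavity and even if the sequence is known in advance (Theorem 2). Thus adaptive binning is instance-optimal in the contexts, up to logarithms.
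3. The percolation count is also necessary for every sequence (Theorem 3). Up to logarithms, no algorithm moves good arms through the context space faster than relaying does.
4. For i.i.d. contexts, we express $U$ through a first-passage time (Theorem 4). On the cube, giving up concavity adds a term that does not grow with $T$. With heavy-tailed contexts, it changes the exponent of $T$.

## 2 Problem Formulation

Let $(\mathcal X,\rho)$ be a metric space. The contexts $x_1,\dots,x_T$ are fixed in advance and revealed one at a time. In round $t$, the decision maker sees $x_t$, chooses $y_t\in\mathbb R^{d_y}$ and observes $Z_t=f(x_t,y_t)+\xi_t$. Given the past and $y_t$, the noise $\xi_t$ is centered and $1$-sub-Gaussian. We leave the arms unconstrained to avoid boundary effects. Throughout, $\ell=\lceil\log(3d_yT)\rceil$.

**Regret.** Let $f^*(x)=\sup_yf(x,y)<\infty$. The gap and the regret are

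$$g(x,y)=f^*(x)-f(x,y),\qquad R(T)=\sum_{t=1}^Tg(x_t,y_t).$$

### 2.1 Assumptions

**Assumption 1 (Continuity in the context).** $|f(x,y)-f(x',y)|\le\rho(x,x')$ for all $x,x',y$.

Hölder continuity is the case $\rho=M\|x-x'\|^\alpha$ with $0<\alpha\le1$. The gap is $2$-Lipschitz in $x$.

**Assumption 2 (Smoothness).** The gradient $\nabla f(x,y)$ with respect to $y$ is $1$-Lipschitz in $y$.

The constant can be set to one by rescaling the arms.

**Assumption 3 (Bounded gaps).** $g(x,y)\le H$ for all $x,y$.

The decision maker knows $T$, a depth $0<\Delta\le\min\{1,H\}$, a number $\kappa\ge1$ and a default arm $y_0=0$. A context $x$ is a *seed* if $g(x,y_0)\le\Delta/4$. It is *regular* if

$$g(x,y)\le\Delta\quad\Longrightarrow\quad\|\nabla f(x,y)\|^2\ge\frac2\kappa\,g(x,y).\tag{1}$$

This is the Polyak–Łojasiewicz inequality, required only near the top of the landscape. Lower down there may be plateaus and any number of local maxima. The maximizer need not be unique. The decision maker is not told which contexts are seeds or regular.

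### 2.2 Two measures of complexity

**The binning cost.** For a set $G$ of rounds, let $e(G)=\operatorname{diam}\{x_t:t\in G\}+d_y/\sqrt{|G|}$. This is the bias plus the statistical error of treating $G$ as one bin. Define

$$\mathcal E=\min_{\mathcal G}\ \sum_{G\in\mathcal G}|G|\min\{\Delta,e(G)\},$$

where $\mathcal G$ ranges over all partitions of $\{1,\dots,T\}$.

**The percolation count.** Let $S$ be a nonempty set of seeds and let $\delta>0$. Going forward in time, call round $t$ *reached* if $x_t$ is regular and one of the following holds:

- $\rho(x_t,S)\le\delta$;
- at least $d_y^2/\delta^2$ earlier reached rounds have contexts within $\delta$ of $x_t$.

Let $U(\delta)$ be the number of rounds that are not reached. It is nonincreasing in $\delta$. The rule is a time-ordered form of bootstrap percolation (Chalupa et al., 1979).

## 3 Our Algorithm

The algorithm has three components: random bins, a local optimizer, and a rule for relaying arms between bins.

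**Binning the context space.** Given $r>0$, we build a partition online. When a context lies in no existing ball, we open a closed ball centered at it, with an independent exponential radius of mean $6r$. Each context belongs to the *cell* of the earliest ball containing it. This is the ball carving of Bartal (1996), used online by Indyk et al. (2010). See Filtser (2020) for the sparsity of such partitions.

For levels $j=0,\dots,\ell$, set

$$\varepsilon_j=\frac{2^{-j}\Delta}{24},\qquad\eta_j=\frac{\varepsilon_j}{144\kappa},\qquad r_j=\frac{\eta_j}{60\ell},$$

and let $\mathcal P_j$ be the partition with parameter $r_j$. A *$j$-bin* is the intersection of a cell of $\mathcal P_j$ with a cell of $\mathcal P_0$.

**Stochastic approximation.** Inside a bin we use the gradient estimator of Flaxman et al. (2005) with a baseline $b$. Below, $C_0$ is a large absolute constant.

> **Algorithm 1: $\mathrm{Climb}(y,b,\varepsilon)$**
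>
> Set $h=\frac13\sqrt{\varepsilon/\kappa}$ and $m=\lceil C_0d_y^2\ell/h^4\rceil$. Repeat $\lceil5\kappa\rceil$ times:
>
> 1. In each of the next $m$ rounds given to this climb, draw $u$ uniformly from the unit sphere, play $y+hu$, and form $(d_y/h)(Z-b)u$.
> 2. Add the average of these $m$ vectors to $y$.
>
> Output $y$.

**Relaying.** The $0$-bins publish *records*, each consisting of an arm and its estimated value. A record is *visible* from every $0$-bin whose center is within $3\eta_0$ of the center of the publishing bin. By Assumption 1, visible records can be compared without testing them again. A $0$-bin works in *runs*, each started from one record. Let $m_0=\lceil C_0\ell/\varepsilon_0^2\rceil$.

> **Algorithm 2: Adaptive binning with relays**
>
> In round $t$, let $B$ be the $0$-bin of $x_t$.
>
> 1. *Trial.* In the first $m_0$ rounds of $B$, play $y_0$ and skip the other steps. After the last of them, publish $y_0$ with its average payoff.
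> 2. *Relay.* Let $(y,v)$ be the visible record of largest value, and let $b$ be the starting value of the current run of $B$. If there is no run yet, or if $v>b+\Delta/2$, discard all climbs inside $B$. Then begin a new run with starting arm $y_B=y$ and $b=v$.
> 3. *Level 0.* The first rounds of a run go to $\mathrm{Climb}(y_B,b,\varepsilon_0)$. The next $m_0$ rounds play its output, which is then published with its average payoff.
> 4. *Finer levels.* In any later round of the run, find the least $j\ge1$ whose $j$-bin containing $x_t$ has no finished climb. Give the round to the climb of that bin. If it has none, first start $\mathrm{Climb}(y',b,\varepsilon_j)$, where $y'$ is the output of the $(j-1)$-bin of $x_t$.

The running time is polynomial in $T$ and $d_y$, given access to $\rho$.

## 4 Analysis of the Regret

We begin with a single climb. Its contexts may vary, and none of them needs to be regular, provided that they are close to a regular context.

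**Proposition 1.** *Let $c$ be regular, $\varepsilon\le\Delta/24$, $g(c,y)\le24\varepsilon$ and $|b-f^*(c)|\le2$. Suppose all contexts given to $\mathrm{Climb}(y,b,\varepsilon)$ lie within $\varepsilon/(72\kappa)$ of $c$. Then with probability at least $1-e^{-5\ell}$, each of its rounds has gap at most $50\varepsilon$, and its output $y'$, if it finishes, satisfies $g(c,y')\le\varepsilon$.*

**Theorem 1.** *Under Assumptions 1–3, for every context sequence, Algorithm 2 satisfies with probability at least $1-1/T$*

$$R(T)\le H\,U\!\Big(\frac{\Delta}{C\ell}\Big)+C\ell^2\,\frac H\Delta\,\mathcal E,$$

*where $C$ depends only on $\kappa$. If every $x_t$ is a regular seed, then $R(T)\le C\ell^2\mathcal E$ with the same probability, without Assumption 3.*

The main step of the proof shows that a bin which sees one good record restarts at most once more, and soon publishes an accurate record of its own. Errors therefore do not accumulate along a relay. Irregular contexts, such as those where two peaks exchange the lead, count as unreached, and the relay may go around them.

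We now turn to lower bounds. Fix $\kappa\ge11$, $H\ge4\Delta$, a context sequence and a nonempty $S\subset\mathcal X$. Let $\mathcal F$ contain the payoffs satisfying Assumptions 1–3 for which all contexts are regular and all points of $S$ are seeds. With standard Gaussian noise, define

$$R^*=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\,R(T).$$

The algorithms in the infimum may know $S$ and the whole sequence. In the next two theorems $C$ is absolute, and the bounds hold even if each round's gap is capped at $\Delta$.

**Theorem 2.** *For every metric space and every sequence, $R^*\ge\mathcal E/(C\ell^3)$. If Assumption 3 is dropped, the same bound holds over globally strongly concave payoffs for which every context is a regular seed.*

**Theorem 3.** *If $d_y\ge C\ell^2$, then for every metric space and every sequence,*

$$R^*\ge\frac\Delta2\,U\big(C\ell^{3/2}\Delta\big).$$

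Since $\mathcal E\ge\Delta$, the failure event in Theorem 1 can be absorbed into the second term. For fixed $\kappa$ and $H/\Delta$, and $d_y\ge C\ell^2$, the three theorems give

$$\boxed{\ \Delta\,U\big(C\ell^{3/2}\Delta\big)+\ell^{-3}\mathcal E\ \lesssim\ R^*\ \lesssim\ \Delta\,U\Big(\frac{\Delta}{C\ell}\Big)+\ell^2\mathcal E.\ }\tag{2}$$

To prove Theorem 3, we hide an independent random vector in each cell of several partitions. A context gives no signal until the vector of its own cell has been found. That vector can be found only through about $d_y^2/\Delta^2$ successful rounds at nearby contexts. The successful rounds of any algorithm therefore lie inside the percolation cluster.

**Remark (The value of pooling).** Suppose all contexts are farther than $C\ell^{3/2}\Delta$ from $S$. Then Theorem 3 gives linear regret up to horizons $\exp(\Omega(\sqrt{d_y}))$. In particular, an algorithm that treats bins separately has linear worst-case regret in such a bin, however it learns there. Rounds at intermediate contexts reduce the cost to a polynomial.

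**Remark (The order matters).** Take $\mathcal X=[0,1]$, $\rho=M|x-x'|$ and $S=\{0\}$. The sequence $x_t=t/T$ has $U(\delta)=0$ once $\lfloor T\delta/M\rfloor\ge d_y^2/\delta^2$. The reversed sequence has $U(\delta)\ge T(1-\delta/M)$. The two have the same $\mathcal E$.

## 5 Extension to Random Contexts

Let the contexts be i.i.d. with law $P$, and let all contexts be regular. Write $\mathbb B(z,\delta)$ for a closed ball. Define the *travel time*

$$\tau_\delta(x)=\frac{d_y^2}{\delta^2}\ \inf\ \sum_{i=1}^m\frac1{P(\mathbb B(z_i,\delta))}.$$

The infimum is over $m\ge0$ and chains $z_0,\dots,z_m=x$ with $\rho(z_0,S)\le\delta$ and $\rho(z_{i-1},z_i)\le\delta$. We assume that $\mathcal X$ is separable and that $\tau_\delta$ is measurable.

**Theorem 4.** *If $d_y^2/\delta^2\ge16\ell$, then*

$$\frac1{16}\int\min\{T,\tau_\delta\}\,dP-1\ \le\ \mathbb E\,U(\delta)\ \le\ \int\min\{T,\tau_{\delta/3}\}\,dP.$$

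Good arms thus travel at a speed proportional to the local traffic. A thin bridge between two large customer segments can determine the regret of a whole segment.

In what follows, $R^*$ is the minimax regret of the realized sequence. The parameters $\Delta,H,\kappa,\alpha,d_x$ are fixed, $d_y\ge C\ell^2$, and $\tilde\Theta$ hides powers of $\ell$.

**Corollary 1.** *Let $P$ be uniform on $[0,1]^{d_x}$, let $\rho=M\|x-x'\|_\infty^\alpha$ with $M\ge1$, and let $S$ be one point. Then*

$$\mathbb E R^*=\tilde\Theta\Big(\min\Big\{T,\ \ d_y^2M^{\frac{d_x+1}\alpha}+\big(d_y^2M^{\frac{d_x}\alpha}\big)^{\frac\alpha{d_x+2\alpha}}\,T^{\frac{d_x+\alpha}{d_x+2\alpha}}\Big\}\Big).$$

The last term is the optimal rate under global concavity, where learning starts after $d_y^2M^{d_x/\alpha}$ rounds. Without concavity it starts after $d_y^2M^{(d_x+1)/\alpha}$ rounds. The delay equals that of one additional context dimension.

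**Remark (Heavy tails).** Take $\mathcal X=\mathbb R$ with its usual metric, $S=\{0\}$, and density proportional to $(1+|x|)^{-\gamma}$ with $1<\gamma<2$. Put $s=T/d_y^2\ge1$. For $|x|\ge4\delta$ we have $\tau_\delta(x)=\tilde\Theta(d_y^2|x|^{\gamma+1})$ at the scales in (2). The percolation term is therefore $\tilde\Theta(d_y^2s^{2/(\gamma+1)})$. Binning each unit interval uniformly gives

$$\mathbb E\,\mathcal E\lesssim d_y^2\sum_{i\ge1}\min\{si^{-\gamma},(si^{-\gamma})^{2/3}\}=\tilde O\big(d_y^2s^{\max\{2/3,\,1/\gamma\}}\big).$$

Here the percolation term has the larger exponent and determines the rate.

## 6 Conclusion and Future Work

We have shown that regret polynomial in the arm dimension does not require global concavity. Local regularity, a context where the default arm works, and enough traffic leading away from it suffice. The lower bounds show that the traffic is needed.

Some gaps remain. The two sides of (2) evaluate $U$ at scales that differ by a power of $\ell$, so they can be far apart for a sequence near its percolation threshold. The bounds also differ by the factor $H/\Delta$, and Theorem 3 does not cover horizons exponential in $\sqrt{d_y}$ or longer. Finally, our algorithm needs $\Delta$ and $\kappa$, and we do not know the cost of adapting to them.

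## 7 Appendix

### 7.1 Proof of Proposition 1

We use Bernstein's inequality for martingales (Wainwright, 2019, Theorem 2.19) in the following form. If $m\ge\ell$ martingale differences have conditional sub-exponential norm at most $K$, their average is at most $CK\sqrt{\ell/m}$ in absolute value with probability at least $1-2e^{-8\ell}$.

Consider a batch that starts at $y$ with $g(c,y)\le24\varepsilon$. Smoothness gives $\|\nabla f(c,y)\|^2\le2g(c,y)$. Hence

$$g(c,y+hu)\le2g(c,y)+h^2\le49\varepsilon.$$

At the actual context $x$, the gap is therefore at most $50\varepsilon$, and $|f(x,y+hu)-b|\le5$.

The conditional mean of $(d_y/h)(Z-b)u$ is the average of $\nabla f(x,\cdot)$ over the ball of radius $h$ around $y$ (Flaxman et al., 2005). It is within $h$ of $\nabla f(x,y)$.

Next, $\varphi=f(x,\cdot)-f(c,\cdot)$ has a $2$-Lipschitz gradient, and $|\varphi|\le\varepsilon/(72\kappa)=h^2/8$. Thus

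$$h^2/4\ge\varphi\big(y+\tfrac12\nabla\varphi(y)\big)-\varphi(y)\ge\tfrac14\|\nabla\varphi(y)\|^2.$$

So the conditional mean is within $2h$ of $\nabla f(c,y)$.

Both $Z-b$ and $\sqrt{d_y}\,u_i$ have bounded sub-Gaussian norm. Each coordinate of the estimator therefore has sub-exponential norm $O(\sqrt{d_y}/h)$. By the choice of $m$, each coordinate of the batch average deviates from the average of its conditional means by at most $h/\sqrt{d_y}$, except with probability $2e^{-8\ell}$. In that case the batch average $v$ satisfies $\|v-\nabla f(c,y)\|\le3h=\sqrt{\varepsilon/\kappa}$.

Since $24\varepsilon\le\Delta$, smoothness and (1) give

$$g(c,y+v)\le g(c,y)-\tfrac12\|\nabla f(c,y)\|^2+\tfrac12\|v-\nabla f(c,y)\|^2\le\Big(1-\frac1\kappa\Big)g(c,y)+\frac\varepsilon{2\kappa}.$$

The bound $24\varepsilon$ is preserved, and the final gap is at most $\varepsilon/2+24e^{-5}\varepsilon\le\varepsilon$. A union bound over $d_y$ coordinates and at most $T$ batches completes the proof. $\square$

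### 7.2 Proof of Theorem 1

We first record the properties of the partition. For parameter $r$, let $\mathcal N_t=\{x_s:s\le T,\ \rho(x_s,x_t)\le r\}$.

**Lemma 1 (Ball carving).** *The set $\mathcal N_t$ meets more than $i$ cells with probability at most $3^{-i}$. With probability at least $1-Te^{-5\ell}$, all cells have diameter at most $60\ell r$.*

**Proof of Lemma 1.** Each center is determined by the earlier radii. Condition on a new ball touching the uncovered part of $\mathcal N_t$. That part has diameter at most $2r$. By memorylessness, the ball covers all of it with probability at least $e^{-1/3}\ge2/3$. This proves the first claim. For the second, each of at most $T$ radii exceeds $30\ell r$ with probability $e^{-5\ell}$. $\square$

**Proof of Theorem 1.** We work on the event that the following hold.

- For each $j$, the cells of $\mathcal P_j$ have diameter at most $\eta_j$, and each $\mathcal N_t$ of radius $r_j$ meets at most $5\ell$ of them.
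- The average noise in each record is at most $\varepsilon_0$ in absolute value.
- The conclusion of Proposition 1 holds for every climb and every $c\in\{x_1,\dots,x_T\}$ that meets its hypotheses, with the distance condition imposed on the climb's whole bin.

Given the partitions, those hypotheses are determined when the climb starts. There are at most $T$ climbs and $T$ evaluations. The event therefore fails with probability at most $(2(\ell+1)T+T+T^2)e^{-5\ell}\le1/T$.

On this event, every record $(y,v)$ visible from a $0$-bin $B$ satisfies

$$|v-f(x,y)|\le\varepsilon_0+5\eta_0\le2\varepsilon_0\qquad\text{for all }x\in B.\tag{3}$$

Call round $t$ *lit* if it is not a trial round, $x_t$ is regular, and some record visible at that time has an arm with gap at most $\Delta/3$ at $x_t$.

*Step 1: a lit round served at level $j$ has gap at most $50\varepsilon_j$.* By (3) and the relay rule, the run serving round $t$ has

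$$f^*(x_t)-\Delta/3-2\varepsilon_0-\Delta/2\le b\le f^*(x_t)+2\varepsilon_0.$$

So $|b-f^*(x_t)|\le2$, and its starting arm satisfies $g(x_t,y_B)\le\Delta/3+\Delta/2+4\varepsilon_0=24\varepsilon_0$.

If $j\ge1$, the climb serving $t$ started from the output of a level-$(j-1)$ climb of the same run, and their bins share a context. Trace this chain back to level $0$. Its level-$i$ bin lies within

$$\eta_i+\dots+\eta_j\le2\eta_i=\varepsilon_i/(72\kappa)$$

of $x_t$. Apply Proposition 1 with $c=x_t$ for $i=0,\dots,j$. Each output has gap at most $\varepsilon_i=2\varepsilon_{i+1}$, so it is a valid start for the next climb. This proves the claim, including for the rounds that evaluate the level-$0$ output.

*Step 2: the lit rounds of a $0$-bin belong to at most two runs.* Let $t$ be its first lit round. A later restart sets $b\ge f^*(x_t)-\Delta/3-2\varepsilon_0$. By (3), every visible value is then at most $f^*(x_t)+2\varepsilon_0\le b+\Delta/2$. No further restart occurs.

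*Step 3: every reached round is a trial round or lit.* Let $N_j$ be $m_0$ plus the length of a level-$j$ climb, so that $N_j=O(\ell d_y^2/\varepsilon_j^2)$. Take $\delta=\Delta/(C\ell)$ with $C$ so large that $\delta\le r_0$ and $d_y^2/\delta^2\ge15\ell N_0$.

We use induction on $t$. Let $t$ be reached and not a trial round. If $\rho(x_t,S)\le\delta$, then $g(x_t,y_0)\le\Delta/4+2\delta\le\Delta/3$. The trial record of its own bin makes $t$ lit.

Otherwise, at least $15\ell N_0$ earlier reached rounds lie within $\delta$ of $x_t$. They occupy at most $5\ell$ of the $0$-bins, so one bin $B'$ contains at least $3N_0$ of them. By induction, at least $2N_0$ of these are lit. By Step 2, one run contains at least $N_0$ of the lit ones, so it published its level-$0$ output $y'$ before round $t$.

Let $s$ be one of those rounds in that run. Step 1 gives $g(x_s,y')\le\varepsilon_0$, and hence $g(x_t,y')\le\varepsilon_0+2\delta\le\Delta/3$. The centers of $B'$ and of the bin of $x_t$ are within $2\eta_0+\delta\le3\eta_0$. Thus the record is visible and $t$ is lit.

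*Step 4: summation.* Fix a group $G$ in the optimal partition for $\mathcal E$, and write $e=e(G)$.

If $r_j\ge e$, then $G$ meets at most $25\ell^2$ of the $j$-bins. By Step 2, each serves at most $2N_j$ lit rounds at level $j$. Such levels exist only if $e\le\Delta$, and they have $\varepsilon_j\ge\ell e$. Their total cost in $G$ is at most

$$\sum_{j:\,r_j\ge e}50\ell^2N_j\cdot50\varepsilon_j\le\frac{C\ell^2d_y^2}{e}\le C\ell^2|G|e.$$

A lit round at any other level costs at most $50\varepsilon_j\le C\ell\min\{\Delta,e\}$. Summing over $G$, the lit rounds cost at most $C\ell^2\mathcal E$.

It remains to count trial rounds. If $e\le r_0$, then $G$ contains at most $5\ell m_0\le C\ell^2/\Delta^2$ of them, while $|G|e\ge d_y^2/e\ge1/\Delta$. If $e>r_0$, then $|G|\le C\ell|G|\min\{\Delta,e\}/\Delta$. So there are at most $C\ell^2\mathcal E/\Delta$ trial rounds.

Trial rounds and unreached rounds cost at most $H$ each, which gives the first bound. If every $x_t$ is a regular seed, take $S=\{x_1,\dots,x_T\}$. Then all rounds are reached and each trial round costs at most $\Delta/4$. $\square$

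### 7.3 Proof of Theorem 2

We begin with three tools used in both lower bounds.

*Padded partitions.* Call round $t$ *padded* in a partition with parameter $r$ if $\mathcal N_t$ lies in one cell. Draw $2\ell$ independent partitions. Since $T3^{-2\ell}+2\ell Te^{-5\ell}<1$, Lemma 1 gives a realization in which all cells have diameter at most $60\ell r$ and every round is padded in at least one partition. Fix such a family for each $r$. For each round, choose one cell in which it is padded and call it its *home*.

*Weights.* For a cell $Q$ of one partition, let $Q^c$ be the other contexts of the sequence. Define on all of $\mathcal X$

$$w_Q(x)=\min\big\{1,\ \big(\rho(x,Q^c)-\rho(x,Q)\big)_+/r\big\}.$$

The weight is $2/r$-Lipschitz, vanishes on $Q^c$, and equals $1$ at the padded rounds of $Q$. At each $x$, at most one weight of the partition is nonzero. Hence

$$\sum_Q|w_Q(x)-w_Q(x')|\le4\rho(x,x')/r.\tag{4}$$

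*A bump.* Let

$$\psi(z)=\begin{cases}3-z/16,&z\le32,\\(64-z)^2/1024,&32\le z\le64,\\0,&z\ge64.\end{cases}$$

For $|\beta|\le\Delta$, the function $y\mapsto\Delta\psi((\|y\|^2+\beta)/\Delta)$ is $2\sqrt\Delta$-Lipschitz. Its gradient is Lipschitz with constant at most $\max\{1/8,\ 4\cdot65/512\}<0.51$.

**Lemma 2 (One scale).** *Take a partition with parameter $r\le\Delta$, and let $n_Q$ be the number of padded rounds in cell $Q$. Then*

$$R^*\ge\frac r{1200}\sum_Q\min\{n_Q,\ d_y^2/r^2\}.$$

**Proof of Lemma 2.** We use Assouad's method. Let $s=\sqrt{r/d_y}$, draw independent uniform signs $\sigma_{Q,i}$, and set

$$f(x,y)=\Delta\psi\Big(\frac{\|y\|^2}\Delta\Big)+\frac{s^2}{32}\sum_Qw_Q(x)\sum_{i=1}^{d_y}\sigma_{Q,i}\sin\frac{y_i}s.$$

The second term is at most $r/32$ in absolute value, and its Hessian has norm at most $1/32$. By (4), it is $1/8$-Lipschitz in $x$. So Assumptions 1–3 hold and every context is a seed.

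Outside the ball $\|y\|^2\le32\Delta$, the gap exceeds $\Delta$. Inside, $f(x,\cdot)$ is $3/32$-strongly concave. So every context is regular with $\kappa=11$.

Let $x_t\in Q$ and $w_t=w_Q(x_t)$. Inside the ball, $f(x_t,y)=3\Delta+\sum_i\varphi_i(y_i)$, where

$$\varphi_i(z)=-z^2/16+w_t\sigma_{Q,i}s^2\sin(z/s)/32.$$

Each $\varphi_i$ is concave and has its maximizer in $[-s/4,s/4]$. It is nonpositive when $\sigma_{Q,i}z\le0$, and it is at least $w_t^2s^2/300$ at $z=\sigma_{Q,i}w_ts/4$. Thus, inside or outside the ball,

$$\min\{\Delta,g(x_t,y)\}\ge\frac{w_t^2s^2}{300}\sum_i\mathbb 1\{\sigma_{Q,i}y_i\le0\}.$$

Let $W_t$ be the sum of $w_{t'}^2$ over earlier rounds in $Q$. Flipping $\sigma_{Q,i}$ changes the law of the history before $t$ by a Kullback–Leibler divergence of at most $W_tr^2/(512d_y^2)$. While $W_t\le d_y^2/r^2$, Pinsker's inequality gives $\mathbb P(\sigma_{Q,i}y_{t,i}\le0)\ge1/4$. Round $t$ then costs at least $w_t^2r/1200$ in expectation. The values $w_t^2$ of these rounds sum to at least $\min\{n_Q,d_y^2/r^2\}$. $\square$

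**Proof of Theorem 2.** Use the padded families with parameters $q_j=2^{-j}\Delta$ for $j=0,\dots,\ell$. Let $V$ be the sum of $q_j\min\{n_Q,d_y^2/q_j^2\}$ over all cells of all these partitions. There are at most $4\ell^2$ partitions, so Lemma 2 gives $R^*\ge V/(4800\ell^2)$.

Call a cell at scale $j$ *heavy* if $n_Q\ge d_y^2/q_j^2$, and *light* otherwise. All cells at scale $\ell$ are light. Let $j(t)$ be the first scale at which the home of $t$ is light. Then

$$\sum_tq_{j(t)}\le V,\qquad\sum_j\ \sum_{Q\text{ heavy at scale }j}d_y^2/q_j\le V.$$

We now build a binning. A round with $j(t)=0$ forms a singleton, at cost $\Delta=q_0$. The other rounds are grouped by $j(t)$ and their home at scale $j(t)-1$, which is heavy. A group $G$ from a heavy cell at scale $j$ costs at most

$$60\ell q_j|G|+d_y\sqrt{|G|}\le61\ell q_j|G|+d_y^2/q_j.$$

Hence $\mathcal E\le123\ell V$, which proves the bound. For the concave version, replace $\psi$ by $3-z/16$ everywhere. The argument is unchanged. $\square$

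### 7.4 Proof of Theorem 3

**The payoffs.** Set

$$J=2\ell,\quad k=\lfloor d_y/J\rfloor,\quad\Lambda=9e^5,\quad a=\Lambda\sqrt\Delta,\quad r=13\Lambda\sqrt J\,\Delta.$$

Take the $J$ padded partitions with parameter $r$, regarding cells of different partitions as distinct. Replace each weight by $\min\{w_Q(x),\rho(x,S)/r\}$. Inequality (4) still holds. Rounds within $r$ of $S$ are now given no home. Every other round has weight $1$ in its home.

Give partition $j$ its own block $y^{(j)}$ of $k$ coordinates. Give each cell an independent *key* $\theta_Q\sim N(0,I_k/k)$, conditioned on the shell

$$\big|\|\theta_Q\|^2-1\big|\le1/(\Lambda^2J).$$

The density of $\chi_k^2/k$ is bounded below by a multiple of $\sqrt k$ on $[1,1+k^{-1/2}]$. So the shell has Gaussian probability at least $c/J$ for an absolute $c>0$.

Let $\theta(x)$ have $j$-th block $a\sum_Qw_Q(x)\theta_Q$, summed over the cells of partition $j$, and zeros in the unused coordinates. Define

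$$f(x,y)=\Delta\,\psi\Big(\frac{\|y\|^2-2\langle y,\theta(x)\rangle+a^2\sum_Qw_Q(x)^2}{\Delta}\Big),\tag{5}$$

where the sum is over the cells of all $J$ partitions. The numerator is affine in each key. It equals $\|y-\theta(x)\|^2+\beta(x)$, where

$$\beta(x)=a^2\sum_Qw_Q(x)^2(1-\|\theta_Q\|^2),\qquad|\beta(x)|\le\Delta.$$

We check that $f\in\mathcal F$.

- By (4), $\theta(\cdot)$ is $6a\sqrt J/r$-Lipschitz and $\beta$ is $8\Delta/r$-Lipschitz. So $f$ is Lipschitz in $x$ with constant at most $(12\Lambda\sqrt J+1/2)\Delta/r\le1$.
- Assumption 2 holds by the properties of the bump. Also $f\ge0$ and $2\Delta\le f^*\le4\Delta$, which gives Assumption 3.
- Where $g\le\Delta$, we have $g=\|y-\theta(x)\|^2/16$ and $\|\nabla f\|^2=g/4$. So (1) holds with $\kappa=8$.
- On $S$ we have $\theta(x)=0$, so $y_0$ is optimal.

**Hits.** Call round $t$ a *hit* if it has no home, or if its home $Q$, in partition $j$, satisfies

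$$\|y_t^{(j)}-a\theta_Q\|\le9\sqrt\Delta.$$

If $t$ is not a hit, the numerator in (5) exceeds $80\Delta$. Then $f(x_t,y_t)=0$ and the gap is at least $2\Delta$. Let $N=\lfloor k^2/a^4\rfloor$.

**Lemma 3 (The cost of one key).** *Fix an algorithm and a cell $Q$. The probability that some hit with home $Q$ is preceded by at most $N$ hits with contexts in $Q$ is at most $2TJe^{-2k}/c$.*

**Proof of Lemma 3.** Let $Q$ belong to partition $j$. Condition on all other keys, and write $\theta=\theta_Q$.

*Step 1: an auxiliary experiment.* We define it for every $\theta\in\mathbb R^k$. Call a round *informative* if all of the following hold:

- $x_t\in Q$ and $\|y_t^{(j)}\|\le2a$;
- it does not have home $Q$, and it is a hit;
- fewer than $N$ informative rounds precede it.

These conditions can be read from the history without knowing $\theta$. Informative rounds have the mean (5). Other rounds in $Q$ have mean zero. Rounds outside $Q$ have the mean (5), which does not involve $\theta$.

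Let $\theta$ be in the shell, and run both experiments with the same noise and internal randomness. In the real experiment, a round that is not a hit has mean zero. So does a round in $Q$ with $\|y_t^{(j)}\|>2a$, since $(2-\sqrt2)a>9\sqrt\Delta$. On the event in the lemma, the two experiments therefore agree through the choice of the arm at the first hit with home $Q$. That event thus implies, in the auxiliary experiment, the event

$$\mathcal A=\big\{\|y_t^{(j)}/a-\theta\|\le e^{-5}\text{ for some }t\le T\big\}.$$

Now let $\theta$ have the unconditioned Gaussian density $p$. It suffices to show that $\mathbb P(\mathcal A,\ \|\theta\|^2\le2)\le2Te^{-2k}$, and then divide by the probability of the shell.

*Step 2: the likelihood ratio.* Let $L_\theta$ be the likelihood of the auxiliary history, and let $\bar L=\int L_{\theta'}p(\theta')\,d\theta'$. Let $\zeta\sim p$ be independent of everything else. For an informative round, let $D_t$ be the change in its mean when $\theta$ is replaced by $\theta+\zeta$, with the history held fixed.

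Since $\psi$ is $1/16$-Lipschitz, $|D_t|\le\frac a8|\langle y_t^{(j)},\zeta\rangle|$. So for every history,

$$\sum_t\mathbb E_\zeta D_t^2\le\frac{Na^4}{16k}\le\frac k{16}.\tag{6}$$

We have $\bar L=\mathbb E_\zeta\big[L_{\theta+\zeta}\,p(\theta+\zeta)/p(\zeta)\big]$. Jensen's inequality gives

$$\log\frac{L_\theta}{\bar L}\le\frac{k\|\theta\|^2}2+\frac12\sum_t\mathbb E_\zeta D_t^2-\sum_t\xi_t\,\mathbb E_\zeta D_t.$$

Given $\theta$, the coefficients $\mathbb E_\zeta D_t$ are predictable. By (6), their squares sum to at most $k/16$. The last sum is therefore below $-k/2$ with probability at most $e^{-2k}$. Outside that event, $\|\theta\|^2\le2$ implies $L_\theta\le e^{2k}\bar L$.

*Step 3: change of measure.* Replacing $L_\theta$ by $\bar L$ makes the history independent of $\theta$. A ball of radius $s$ has volume at most $(2\pi e/k)^{k/2}s^k$, and $p\le(k/2\pi)^{k/2}$. So a ball of radius $e^{-5}$ has probability at most $e^{-4k}$. Hence

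$$\mathbb P(\mathcal A,\ \|\theta\|^2\le2)\le e^{-2k}+e^{2k}\,Te^{-4k}\le2Te^{-2k}.\qquad\square$$

**Proof of Theorem 3.** There are at most $T$ homes, and $d_y\ge C\ell^2$ gives $k\ge C\ell/4$. For large $C$, Lemma 3 shows that with probability at least $1/2$, every hit with a home is preceded by at least $N+1$ hits with contexts in that home.

Put $\delta=C\ell^{3/2}\Delta$. For large $C$, we have $\delta\ge60\ell r$ and

$$N+1\ge\frac{k^2}{a^4}\ge\frac{d_y^2}{16\ell^2\Lambda^4\Delta^2}\ge\frac{d_y^2}{\delta^2}.$$

On the event above, each hit is either within $\delta$ of $S$, or within $\delta$ of at least $d_y^2/\delta^2$ earlier hits. By induction on time, every hit is reached. So at least $U(\delta)$ rounds are not hits, and each has gap at least $\Delta$. Averaging over the keys proves the theorem. $\square$

### 7.5 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Write $N=d_y^2/\delta^2$.

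For the upper bound, fix $x$ and a chain for $\tau_{\delta/3}(x)$. If $m=0$, every round at $x$ is reached. Otherwise let $\mathbb B_i=\mathbb B(z_i,\delta/3)$. Wait for $\lceil N\rceil$ arrivals in $\mathbb B_1$, then for as many further arrivals in $\mathbb B_2$, and so on through $\mathbb B_m$.

Points of $\mathbb B_1$ are within $\delta$ of $S$, and points of consecutive balls are within $\delta$ of each other. So all these rounds are reached. The total waiting time $W$ has mean $\lceil N\rceil\sum_i1/P(\mathbb B_i)$.

A round $t>W$ with context $x$ is reached, and the event $\{W<t\}$ is independent of $x_t$. Moreover,

$$\sum_{t\le T}\mathbb P(W\ge t)\le\min\{T,\mathbb EW\}.$$

Take the infimum over chains, use $\lceil N\rceil\le9N$, and integrate over $x$.

For the lower bound, let $p_t=P(\mathbb B(x_t,\delta))$. Given $x_t$, consider the at most $\lfloor N/(8p_t)\rfloor$ rounds immediately before $t$. The number of them in $\mathbb B(x_t,\delta)$ is binomial with mean at most $N/8$. It is at least $N$ with probability at most $(e/8)^N\le e^{-N}$. So with probability at least $1-Te^{-N}$, this happens for no $t$.

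In that case, each reached round $t$ with $\rho(x_t,S)>\delta$ has a reached predecessor $s$ within distance $\delta$ such that $t-s\ge N/(8p_t)$. Following predecessors gives a chain, so $t\ge\tau_\delta(x_t)/8$. Therefore

$$\mathbb E\,U(\delta)\ge\sum_{t\le T}P(\tau_\delta>8t)-T^2e^{-N}.$$

Since $\tau_\delta$ is either zero or at least $N\ge16$, the sum is at least $\frac1{16}\int\min\{T,\tau_\delta\}\,dP$. Finally, $T^2e^{-N}\le1$. $\square$

**Proof of Corollary 1.** We first compute $\mathcal E$. A grid of side $s$ gives $\mathcal E\le TMs^\alpha+d_y\sqrt{T\lceil1/s\rceil^{d_x}}$, and always $\mathcal E\le T\Delta$.

Conversely, with probability at least $1/2$, every ball of radius $e$ centered at a context contains $O(\ell+T(e/M)^{d_x/\alpha})$ contexts. This follows from Chernoff bounds over dyadic volumes. A group with $e(G)=e\le\Delta$ has at least $d_y^2/e^2$ rounds in such a ball. Since $d_y\ge C\ell^2$, this forces $d_y^2/e^2\lesssim T(e/M)^{d_x/\alpha}$. Together with the optimized grid,

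$$\mathbb E\,\mathcal E\asymp T\min\big\{1,\ (d_y^2M^{d_x/\alpha}/T)^{\alpha/(d_x+2\alpha)}\big\}.$$

Next let $\delta$ be within a power of $\ell$ of $\Delta$, and put $\lambda=\min\{1,(\delta/M)^{1/\alpha}\}$. Every $\delta$-ball has mass of order $\lambda^{d_x}$. Every point can be joined to $S$ in $O(1/\lambda)$ steps, so $\tau_\delta=\tilde O(d_y^2M^{(d_x+1)/\alpha})$.

If $\lambda\le1/8$, at least half of the cube is at Euclidean sup-distance $1/4$ or more from $S$ and needs at least $1/(8\lambda)$ steps. This gives the matching lower bound on $\tau_\delta$ there. If $\lambda>1/8$, then $M$ is polylogarithmic, and $\min\{T,d_y^2M^{(d_x+1)/\alpha}\}=\tilde O(\mathbb E\,\mathcal E)$. In both cases, Theorem 4 and (2) give the result. $\square$
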